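# Cancelling the Common Part: Three Regimes with Exact High-SNR Distortion over the Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders send correlated Gaussian sources over a Gaussian multiple access channel (MAC) with matched bandwidth. Both also observe a Gaussian common part, which the receiver need not reconstruct. We ask how much this common part is worth at high signal-to-noise ratio (SNR), and determine the exact constant in the distortion in three regimes. In the first, the common part is sufficiently weak and the sources remain correlated given it. In the second, the covariance satisfies a sign condition and the power ratio is matched to it. The third contains all symmetric systems with source correlation at most $-3/5$. In each regime it is asymptotically optimal to send the quantized sources plus two multiples of the common part that cancel in the channel. Two families of examples show that this scheme is not optimal for all parameters, and the general constant remains open.

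## I. Introduction

Transmission of correlated sources over a MAC goes back to Cover *et al.* [1]. For two Gaussian sources, Lapidoth and Tinguely [2] found the exact high-SNR distortion, which is attained by sending vector-quantized sources directly. Minero *et al.* [3] placed both schemes in the framework of hybrid coding. Yu, Li and Chen [4] extended hybrid coding to sources with a common part. They also introduced a Gaussian model in which the common part carries no distortion constraint, and observed numerically that it improves performance. Rajesh and Sharma [5] had earlier used encoder side information to increase the correlation of the inputs.

On the converse side, [2] and [6] control the input correlation through maximal correlation, while [4], [7] and [8] also condition on auxiliary variables. Bross and Laufer [9] found the high-SNR distortion when one encoder knows both sources. To our knowledge, it has not been determined for the model of [4] when the common part is correlated with the sources. The obstacle is that a signal built from the common part adds coherently, but also tells the receiver about a variable that it does not want. The Gaussian outer bound of [4] counts the coherent gain and ignores this loss.

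In this paper we account for the loss, and obtain matching high-SNR bounds under each of three conditions: a weak common part with nonzero conditional correlation, matched parameters, or symmetry with sufficiently negative source correlation. The answer is the formula of [2] with a new effective received power $G$, given by a quadratic program in three variables. The matched case needs only inequalities of the type used in [4]. The other two require new converses, based on hypercontractivity and, for a weak common part, on a structure result for arbitrary block codes.

Section II formulates the problem. Section III gives the main theorem and its special cases. Section IV gives the coding scheme and shows that the theorem does not extend to all parameters. Section V concludes, and the converses are proved in the appendices.

## II. Problem Formulation and Preliminaries

Let $(S_0,S_1',S_2')$ be a memoryless zero-mean Gaussian source with unit variances, correlations $\rho_{01},\rho_{02},\rho_{12}$, and nonsingular covariance. Encoder $k$ observes $S_k=(S_0,S_k')$. The channel is $Y=X_1+X_2+Z$ with $Z\sim\mathcal N(0,1)$. Logarithms are natural.

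**Definition 1.** An $n$-length code with powers $P_1,P_2>0$ consists of encoders $S_k^n\mapsto X_k^n$ with $\mathbb E|X_k^n|^2\le nP_k$, and decoders $Y^n\mapsto\hat S_k^n$.

**Definition 2.** The distortion region $\mathcal R$ consists of the pairs $(D_1,D_2)$ for which some sequence of codes has $\limsup_n \frac1n\mathbb E|S_k'^{\,n}-\hat S_k^n|^2\le D_k$ for $k=1,2$. Let $D^*=\inf\{D:(D,D)\in\mathcal R\}$.

High SNR means $P_1,P_2\to\infty$ with the source and $P_1/P_2$ fixed. If the encoders do not observe $S_0$, the corresponding distortion $D_0^*$ satisfies [2, Thm. 4.5]

$$D_0^*\sim\sqrt{(1-\rho_{12}^2)/G_0},\qquad G_0=P_1+P_2+2|\rho_{12}|\sqrt{P_1P_2}.\tag{1}$$

Rescale the sources as

$$T_k=\frac{S_k'}{\sqrt{1-\rho_{0k}^2}}=U_k+\eta_kS_0,\qquad \eta_k=\frac{\rho_{0k}}{\sqrt{1-\rho_{0k}^2}}.$$

Then $U=(U_1,U_2)$ is independent of $S_0$ and has covariance

$$R=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad r=\rho_{12|0}=\frac{\rho_{12}-\rho_{01}\rho_{02}}{\sqrt{(1-\rho_{01}^2)(1-\rho_{02}^2)}}.$$

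With $T=(T_1,T_2)$, the *strength* of the common part is $w=\operatorname{var}(\mathbb E[S_0|T])$. We assume $w>0$. Note that

$$\eta^{\mathsf T}R^{-1}\eta=\frac w{1-w},\qquad I(S_0;T)=-\tfrac12\ln(1-w).\tag{2}$$

The system is *symmetric* if $\rho_{01}=\rho_{02}=\rho_0$ and $P_1=P_2=P$. In that case $w=2\rho_0^2/(1+\rho_{12})$, and we put

$$\kappa=\frac{1+\rho_{12}}{1-\rho_{12}},\qquad \gamma=\frac{1+r}{1-r}=\kappa(1-w).$$

We use the following Gaussian form of the hybrid coding bound.

**Lemma 1** ([4, Thm. 1 and Rem. 1]). *Let $V_0,V_1,V_2$ be jointly Gaussian with the sources, with conditional law $p_{V_0|S_0}p_{V_1|S_1V_0}p_{V_2|S_2V_0}$. Let $X_k$ be linear in $(V_0,V_k,S_k)$ with $\mathbb EX_k^2<P_k$. The distortions of linear estimates from $(V_0,V_1,V_2,Y)$ are achievable if*

$$\begin{aligned}
I(V_k;S_k|V_0V_{3-k})&<I(V_k;Y|V_0V_{3-k}),\quad k=1,2,\\
I(V_1V_2;S_1S_2|V_0)&<I(V_1V_2;Y|V_0),\\
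I(V_0V_1V_2;S_1S_2)&<I(V_0V_1V_2;Y).
\end{aligned}$$

## III. High-SNR Communication

Consider inputs whose sum depends only on the wanted sources:

$$X_1=g_1S_1'+dS_0,\qquad X_2=g_2S_2'-dS_0.\tag{3}$$

Define

$$G=\max_{g_1,g_2,d}\{\operatorname{var}(X_1+X_2):\operatorname{var}(X_k)\le P_k,\ k=1,2\}.$$

Writing $X_k=a_kU_k+b_kS_0$, this becomes

$$G=\max\{a^{\mathsf T}Ra+(a\cdot\eta)^2:\ b_1+b_2=a\cdot\eta,\ \ a_k^2+b_k^2\le P_k\}.\tag{4}$$

The value $G$ is homogeneous of degree one in the powers, and $G_0\le G\le2(P_1+P_2)$. The following conditions depend on the powers only through their ratio.

**(W) Weak common part.** For some $\tau\in(0,\frac12)$,

$$\tau\le|r|\le1-\tau,\qquad \tau\le P_1/P_2\le1/\tau,\qquad w\le w_0(\tau).$$

Here $w_0(\tau)>0$ depends only on $\tau$. Its existence is part of Theorem 1, and we do not compute it.

**(M) Matched parameters.** The vector $a=R^{-1}\eta$ satisfies $a_1a_2\ne0$ and $ra_1a_2\ge0$, and

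$$\frac{P_1}{P_2}=\frac{a_1^2+b_1^2}{a_2^2+b_2^2},\qquad\text{where}\quad b_k=\frac{\lambda_{3-k}}{\lambda_1+\lambda_2}\,a\cdot\eta,\quad \lambda_k=\frac{\eta_k}{a_k}.$$

**(N) Negative correlation.** The system is symmetric, $\rho_{12}<0$, and

$$\kappa\left(\sqrt{\frac w{1-\gamma}}+\sqrt{\frac1{1+\gamma}}\right)^2\le1.$$

**Theorem 1.** *Fix the source and the ratio $P_1/P_2$.*

1. *For every $\epsilon>0$ there is $\bar D>0$ such that $\mathcal R$ contains every pair with $D_1,D_2\le\bar D$ and $D_1D_2\ge(1+\epsilon)(1-\rho_{12}^2)/G$.*
2. *If (W), (M) or (N) holds, then at every SNR each pair in $\mathcal R$ satisfies*
$$D_1D_2\ge\frac{1-\rho_{12}^2}{G+2}.$$

*Consequently, under (W), (M) or (N), at high SNR*

$$D^*\sim\sqrt{(1-\rho_{12}^2)/G}.\tag{5}$$

*Remark 1.* Condition (W) covers a nonempty open set of covariances and power ratios, and needs no symmetry. The other two conditions allow arbitrarily strong common parts. Condition (M) holds for every symmetric system with $r\ge0$. Condition (N) holds for every symmetric system with $\rho_{12}\le-3/5$, since then $\kappa\le1/4$ and $w\le1-\gamma$.

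*Proof.* Part 1 is a special case of Theorem 2 below. Part 2 is proved in Appendix A. ∎

The scheme behind Part 1 is that of [2] with the terms $\pm dS_0$ added. These terms never reach the receiver. They help because they are correlated with the sources, and so change the power needed to produce a given received signal.

The converse keeps track of the *leakage* $\frac1nI(S_0^n;Y^n|T^n)$. Under (W), a code that beat the bound would be nearly linear given $S_0^n$, with a rotation and an offset that may depend arbitrarily on $S_0^n$. We show that these have a description whose rate is controlled by the leakage and the departure from linearity. Hypercontractivity then shows that the gain from all these departures is at most $O(\sqrt w)$ times their cost.

Two ingredients are borrowed. Adding noise and applying the entropy power inequality follows Ozarow [10]. Revealing a noisy copy of a function to reduce its conditional variance is in the spirit of wringing [11] and stochastic localization [12].

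### A. Special Cases

- **Symmetric communication**

Put $g_\pm=(g_1\pm g_2)/2$ and $x_\pm=\operatorname{var}(g_\pm(S_1'\pm S_2'))$ in (3). Then $\operatorname{var}(X_1+X_2)=x_++x_-$, and

$$4P\ge\operatorname{var}(X_1+X_2)+\operatorname{var}(X_1-X_2|S_0)=(1+1/\kappa)x_++(1+\gamma)x_-.$$

Equality is attainable with $g_-=d=0$, and also with $g_+=0$, $d=-g_-\rho_0$. Since $r\le\rho_{12}$,

$$G=2P(1+\max\{\rho_{12},-r\})=2P(1+\max\{|\rho_{12}|,|\rho_{12|0}|\}).\tag{6}$$

**Corollary 1.** *In the symmetric case,*

$$\lim_{P\to\infty}\sqrt P\,D^*=\begin{cases}\sqrt{\dfrac{1-\rho_{12}}2},&\text{if }\rho_{12|0}\ge0,\\[3mm] \sqrt{\dfrac{1-\rho_{12}^2}{2(1+|\rho_{12|0}|)}},&\text{if }\rho_{12}\le-3/5.\end{cases}$$

In the first case the common part does not change the constant in (1), even when it makes the sources conditionally independent. In the second case it strictly improves the constant.

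For example, let $\rho_{12}=-0.6$ and $\rho_0=0.4$. Then $G_0=3.2P$ and $G=80P/21\approx3.81P$. The two sum constraints of [4], unconditional and conditional on $S_0$, only bound the effective power by $4P/(1+\gamma(1-w))\approx3.96P$.

- **Equal powers and nonnegative correlations**

**Corollary 2.** *Let $P_1=P_2$, $\rho_{12}\ge0$ and $\rho_{12|0}\ge0$. Then $D^*/D_0^*\to1$ at high SNR if and only if $\rho_{01}=\rho_{02}$.*

*Proof.* Sufficiency is Corollary 1. For necessity, start from $g_1=g_2=\sqrt{P_1}$, $d=0$, and vary $d$ while keeping both powers fixed. The derivatives of $g_1,g_2$ are $-\rho_{01},\rho_{02}$, so the derivative of $\operatorname{var}(X_1+X_2)$ is $2\sqrt{P_1}(1+\rho_{12})(\rho_{02}-\rho_{01})$. Thus $G>G_0$ if $\rho_{01}\ne\rho_{02}$, and Part 1 of Theorem 1 applies. ∎

## IV. Communication with a Description of the Common Part

### A. Hybrid Coding Scheme

We now allow the receiver to decode descriptions of $S_0$. Let $W_0,\dots,W_3$ be independent standard Gaussians, independent of the sources. For $u,u'\ge0$, put $V_0=\sqrt uS_0+W_0$ and $V_3=\sqrt{u'}S_0+W_3$. Choose

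$$X_1=g_1S_1'+g_0V_0+dS_0,\qquad X_2=g_2S_2'+g_3V_3+g_0V_0-dS_0\tag{7}$$

with $\operatorname{var}(X_k)\le P_k$, and define

$$G_h=\frac{\min\{\operatorname{var}(X_1+X_2),\ (1+u)\operatorname{var}(X_1+X_2|V_0)\}}{1+(1-w)(u+u')}.$$

Taking $u=u'=g_0=g_3=0$ and optimizing gives $G_h=G$.

**Theorem 2.** *Suppose $G_h>0$. For every $\epsilon>0$ there is $\bar D>0$ such that, for all $s>0$, every pair with*

$$D_1,D_2\le\bar D,\qquad D_1D_2\ge(1+\epsilon)\frac{1-\rho_{12}^2}{sG_h}$$

*is achievable with powers $(sP_1,sP_2)$.*

*Proof.* By continuity we may assume that $g_1g_2\ne0$ and that the power constraints are strict. Let $\hat S_k=S_k'+\sqrt{D_k}W_k$, which has distortion $D_k$. Apply Lemma 1 with $V_1=\hat S_1$ and $V_2=(\hat S_2,V_3)$. As inputs take $\sqrt s$ times (7), with $S_k'$ replaced by $\hat S_k$. These satisfy the power constraints for small $\bar D$, and their sum is a function of $(V_0,V_1,V_2)$.

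As $\bar D\to0$,

$$I(V_0V_1V_2;S_1S_2)=\tfrac12\ln\frac{(1-\rho_{12}^2)(1+(1-w)(u+u'))}{D_1D_2}+o(1),$$

and $I(V_1V_2;S_1S_2|V_0)$ is smaller by $\frac12\ln(1+u)$. With $X_k$ as in (7), the corresponding channel terms are at least

$$\tfrac12\ln(s\operatorname{var}(X_1+X_2))+o(1)\quad\text{and}\quad\tfrac12\ln(s\operatorname{var}(X_1+X_2|V_0))+o(1).$$

Hence the last two conditions of Lemma 1 hold. In the condition for user $k$, the left side is at most $\frac12\ln(1/D_k)+O(1)$, and the right side is at least $\frac12\ln s-O(1)$. It holds because $sD_k\ge(1-\rho_{12}^2)/(G_h\bar D)\to\infty$. ∎

### B. Limits of Cancellation

The next result shows that neither the smallness of $w$ nor the condition $r\neq0$ can be dropped from (W).

**Theorem 3.** *At high SNR, $\limsup G\,(D^*)^2<1-\rho_{12}^2$, so that (5) fails, in each of the following cases.*

1. *The system is symmetric, $\rho_{12}+\rho_{12|0}\le0$, and $2\rho_0^2>1-\rho_{12}$.*
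2. *$P_1=P_2=P$, $\rho_{02}=\rho_{12}=0$, and $0<\rho_{01}^2\le1/2$.*

*Proof.* By Theorem 2, it suffices to find $G_h>G$.

In Case 1, (6) gives $G=4P/(1+\gamma)$. Take $u'=g_3=0$ and

$$X_1=\beta U_1+g_0V_0,\qquad X_2=-\beta U_2+g_0V_0,$$

at full power, with $\operatorname{var}(2g_0V_0)=u\operatorname{var}(\beta(U_1-U_2))$. Then

$$G_h=\frac{4P(1+u)}{(1+u+\gamma)(1+(1-w)u)}.\tag{8}$$

At $u=0$ this equals $G$, and its logarithmic derivative is $\gamma/(1+\gamma)-(1-w)$. The derivative is positive exactly when $\kappa w>1$, that is, when $2\rho_0^2>1-\rho_{12}$.

In Case 2, the proof of Corollary 2 gives $G>2P$. Since $r=0$, a maximizer of (4) has $G=\operatorname{var}X_1+\operatorname{var}X_2+2b_1b_2$, so we may assume $b_1,b_2>0$. Also $(b_1+b_2)^2=a_1^2\eta_1^2\le P$, so $b_2^2<P$. Keep $X_1$, and for small $\beta>0$ replace $X_2$ by

$$(b_2+\beta)S_0+g_3W_3,\qquad g_3^2=P-(b_2+\beta)^2.$$

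This has the form (7) with $u=g_0=g_2=0$ and $u'=\beta^2/g_3^2$. Therefore $G_h\ge(G+2b_1\beta)/(1+O(\beta^2))>G$. ∎

*Remark 2.* The numerical example of [4], with $\rho_{12}=0.3$ and $\rho_0=0.8$, falls in Case 1. There $G_0=2.6P$ and $G\approx3.889P$, while (8) reaches about $3.896P$. Inequalities (12) and (13) below bound the effective power by about $3.998P$. We do not determine its exact value.

## V. Concluding Remarks

We determined the high-SNR distortion for the Gaussian model of [4] under (W), (M) or (N). In these regimes no description of the common part is needed: its whole first-order benefit is obtained from signals that cancel in the channel. For some other parameters, describing the common part is strictly better. It remains open to locate the boundary between the two behaviors, and to decide whether hybrid coding is asymptotically optimal beyond it.

## Appendix A: Proof of Part 2 of Theorem 1

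In the appendices, source and channel variables are $n$-blocks. Entropies, mutual informations and relative entropies $\mathsf D$ are divided by $n$. For random vectors or matrices, write $\langle A,B\rangle=\frac1n\mathbb E\operatorname{tr}(A^{\mathsf T}B)$ and $\|A\|^2=\langle A,A\rangle$. Put

$$\operatorname{mmse}(A|\Omega)=\|A-\mathbb E[A|\Omega]\|^2,\qquad N(A)=\frac{e^{2h(A)}}{2\pi e},$$

and define $N(A|\Omega)$ similarly. Newly introduced variables $Z_j$ have standard Gaussian entries, independent of each other and of everything defined earlier.

We need three known facts.

**Lemma 2** (Mehler's formula [13]). *Let $U_1,U_2$ be standard Gaussian vectors with cross-covariance $rI$. If square-integrable functions $f_k(U_k)$ are orthogonal to all polynomials of degree less than $j$, then $|\langle f_1,f_2\rangle|\le|r|^j\|f_1\|\|f_2\|$.*

**Lemma 3** (Hypercontractivity [14], in entropic form [15]). *Let $\mathbb Q_{AB}$ be Gaussian with largest canonical correlation $\varrho$. If $q_1,q_2\ge1$ and $(q_1-1)(q_2-1)\ge\varrho^2$, then for every $\mathbb P_{AB}$,*

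$$\frac{\mathsf D(\mathbb P_A\|\mathbb Q_A)}{q_1}+\frac{\mathsf D(\mathbb P_B\|\mathbb Q_B)}{q_2}\le\mathsf D(\mathbb P_{AB}\|\mathbb Q_{AB}).$$

**Lemma 4** (From the I-MMSE relation [16]). *Let $A$ be square-integrable, and let $\Gamma$ be $A$ plus standard Gaussian noise independent of $(A,\Omega)$. Then*

$$\operatorname{mmse}(A|\Gamma,\Omega)\le2I(A;\Gamma|\Omega)\le\operatorname{mmse}(A|\Omega).$$

Let $I(S_0T;\Omega)<\infty$. Apply Lemma 3 to the posterior of $(S_0,T)$ given $\Omega$, with $q_1=1+w/y$ and $q_2=1+y$. Averaging and using the chain rule gives

$$(1-w)I(S_0;\Omega)\le(y+w)I(T;\Omega|S_0)+(1+w/y)I(S_0;\Omega|T).$$

Optimizing over $y>0$,

$$(1-w)I(S_0;\Omega)\le\left(\sqrt{wI(T;\Omega|S_0)}+\sqrt{I(S_0;\Omega|T)}\right)^2.\tag{9}$$

In particular,

$$I(S_0;\Omega)\le\frac{I(S_0;\Omega|T)}{1-w}\qquad\text{if }\Omega\to S_0\to T.\tag{10}$$

### A. Reduction to an Entropy Inequality

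A code with distortions $D_1,D_2$ and leakage $\ell=I(S_0;Y|T)$ satisfies

$$\frac{1-\rho_{12}^2}{D_1D_2}\le e^{2I(T;Y)}=N(Y)e^{-2\ell}.$$

Split the channel noise into independent parts of variances $P_k/(P_1+P_2)$, and absorb part $k$ into $X_k$. This preserves the power ratio and raises $G$ by $G/(P_1+P_2)\le2$. Then rescale the inputs so that $G=1$.

From now on, $X_k$ is a function of $(S_0,U_k)$ and private noise, $\|X_k\|^2\le P_k$, and $G=1$. Put $F=X_1+X_2$, so that $\ell=I(S_0;F|T)$. It suffices to derive a contradiction from

$$N(F)>e^{2\ell}.\tag{11}$$

Write

$$m=\mathbb E[F|S_0],\qquad \bar X_k=X_k-\mathbb E[X_k|S_0],\qquad \bar F=F-m,\qquad p=\|\bar F\|^2,$$

and let $F_t=F+\sqrt tZ_0$. We have $I(S_0;F)\le I(S_0;T)+\ell$ and $N(F|S_0)\le p$. Hence

$$\|F\|^2\ge N(F),\qquad p\ge(1-w)N(F)e^{-2\ell}.\tag{12}$$

For positive weights $\lambda_1,\lambda_2$, put $\mu=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$. By Cauchy–Schwarz, $\sum_k\lambda_k\|\mathbb E[X_k|S_0]\|^2\ge\mu\|m\|^2$.

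### B. Matched Parameters

Take $a,b_k,\lambda_k$ from (M), and put $b=a\cdot\eta=a^{\mathsf T}Ra=w/(1-w)$. Then $\lambda_k\ge1$ and $(\lambda_1-1)(\lambda_2-1)=r^2<1$, so $\mu<1$.

Lemma 2 with $j=1$, applied given $S_0$ after averaging out the private noises, gives $\sum_k\lambda_k\|\bar X_k\|^2\ge p$. By (11) and (12),

$$\sum_k\lambda_kP_k\ge\mu\|F\|^2+(1-\mu)p>\mu+\frac{1-\mu}{1+b}=\frac{1+\mu b}{1+b}.$$

On the other hand, the inputs $a_kU_k+b_kS_0$ have the prescribed power ratio, weighted power $b+\mu b^2$, and received power $b+b^2$. Scaling them to the powers $P_k$ gives $G>1$ in (4), a contradiction.

### C. Negative Correlation

Here $\gamma<1$, and $4P=1+\gamma$ by (6). Let $U_\pm=(U_1\pm U_2)/\sqrt{2(1\pm r)}$ and $v=\operatorname{mmse}(F|S_0,U_-)$.

The variables $U_1,U_2$ are proportional to $\sqrt\gamma U_+\pm U_-$. They are therefore independent given $W=\sqrt{1-\gamma}\,U_-+\sqrt\gamma Z_1$. It follows that

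$$4\langle\bar X_1,\bar X_2\rangle\le\|\mathbb E[\bar F|S_0,W]\|^2\le(1-\gamma)\|\mathbb E[\bar F|S_0,U_-]\|^2=(1-\gamma)(p-v),$$

where the second inequality is Lemma 2 for $(U_-,W)$. Thus

$$4P\ge\|F\|^2+\|\bar X_1-\bar X_2\|^2\ge\|F\|^2+\gamma p+(1-\gamma)v.\tag{13}$$

This inequality holds for every symmetric system with $r\le0$.

Put $I_0=I(S_0;F_t)$. The entropy power inequality, (11) and convexity of the exponential give

$$p+t\ge N(F_t|S_0)\ge(e^{2\ell}+t)e^{-2I_0}\ge(1+t)e^{2\ell/(1+t)-2I_0}.$$

Hence $p\ge1+2\ell-2(1+t)I_0$. Substituting this and $\|F\|^2>1+2\ell$ into (13),

$$\gamma(1+t)I_0>(1+\gamma)\ell+(1-\gamma)v/2.\tag{14}$$

The sum $T_1+T_2$ has squared correlation $w$ with $S_0$, and $U_-$ is independent of this pair. Apply (9) with $T_1+T_2$ in place of $T$, and with $\Omega=(F_t,U_-)$. The two conditional informations are at most $v/(2t)$ and $\ell$, respectively. By Cauchy–Schwarz,

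$$\gamma I_0\le\kappa\left(\sqrt{\frac{wv}{2t}}+\sqrt\ell\right)^2\le\kappa\left(\frac w{(1-\gamma)t}+\frac1{1+\gamma}\right)\left((1+\gamma)\ell+\frac{(1-\gamma)v}2\right).$$

For $t=\sqrt{w(1+\gamma)/(1-\gamma)}$, this contradicts (14) by (N).

### D. Weak Common Part

Changing the sign of $S_2'$ if necessary, assume $r>0$. Below, $c,C$ are positive constants that depend only on $\tau$ and may change from line to line. We take $w\le1/2$ sufficiently small in terms of $\tau$. By (2), $(a\cdot\eta)^2\le2w\,a^{\mathsf T}Ra$ for all $a$.

*Multipliers.* Problem (4) is a homogeneous quadratic program with two constraints on a three-dimensional space. Its semidefinite relaxation has a compact feasible set with nonempty interior. The extreme points have rank at most one: a matrix of higher rank admits a three-dimensional space of two-sided perturbations, and some nonzero one preserves both constraints.

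Thus the relaxation is exact and strong duality holds. There are $\lambda_k\ge0$ with $\sum_k\lambda_kP_k=1$ such that

$$\sum_k\lambda_k(a_k^2+b_k^2)\ge a^{\mathsf T}Ra+(a\cdot\eta)^2\qquad\text{whenever }b_1+b_2=a\cdot\eta,$$

with equality at a maximizer. Setting one input to zero gives $\lambda_k\ge1$, and so $\mu\ge1/2$. Minimizing over $b_1,b_2$ shows that

$$M=\operatorname{diag}(\lambda_1,\lambda_2)-R-(1-\mu)\eta\eta^{\mathsf T}$$

is positive semidefinite and singular. Also,

$$\mu\left(\sqrt{P_1}+\sqrt{P_2}\right)^2\le\sum_k\lambda_kP_k=G\le\frac{P_1+P_2+2r\sqrt{P_1P_2}}{1-w},$$

so $\mu\le1$ for small $w$. Hence $(\lambda_1-1)(\lambda_2-1)\ge r^2$. Since $P_1+P_2\ge1/2$, we have $\lambda_k\le1/P_k\le C$, and therefore $\lambda_k-1\ge c$. Finally, $|M_{12}|\ge r-w\ge c$.

Choose $\alpha,\alpha'\in\mathbb R^2$ with $M\alpha=0$ such that $L=\alpha\cdot U$ and $L'=\alpha'\cdot U$ are independent and standard. Then

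$$\alpha'^{\mathsf T}M\alpha'=\operatorname{tr}(MR^{-1})\ge\tfrac12\operatorname{tr}M\ge|M_{12}|\ge c.$$

*Decomposition of the code.* Let $A_k=\mathbb E[X_kU_k^{\mathsf T}|S_0]$ and $E_k=\bar X_k-A_kU_k$. Given $S_0$, each $E_k$ is uncorrelated with both $U_1$ and $U_2$. Lemma 2 with $j=2$ gives

$$2\langle E_1,E_2\rangle\le2r^2\|E_1\|\|E_2\|\le r\sum_k(\lambda_k-1)\|E_k\|^2.$$

Define matrices $A,A'$ by $A_k=\alpha_kA+\alpha_k'A'$, and put

$$B=\eta_1A_1+\eta_2A_2,\qquad v=\|\bar F-AL\|^2=\|A'\|^2+\|E_1+E_2\|^2.$$

Then

$$\sum_k\lambda_k\|\bar X_k\|^2-p-(1-\mu)\|B\|^2=(\alpha'^{\mathsf T}M\alpha')\|A'\|^2+\sum_k(\lambda_k-1)\|E_k\|^2-2\langle E_1,E_2\rangle\ge cv.$$

Adding the contribution of the conditional means,

$$1\ge\mu\|F\|^2+(1-\mu)(p+\|B\|^2)+cv.\tag{15}$$

By (11), (12) and (15), $1/2\le p\le1$. Fix $t=1/2$, and define $\delta\ge0$ by $N(F_t|S_0)=(p+t)e^{-2\delta}$. The main estimate is the following, proved in Appendix B.

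**Lemma 5.** *In this setting, with $\Delta=\ell+v+\delta$,*

$$I(S_0;F_t)\le\ell+\frac12\ln\left(1+\frac{\|B\|^2}{p+t}\right)+C\sqrt w\,\Delta.$$

*Conclusion.* Put $\epsilon=2C\sqrt w$, with $C$ from Lemma 5, and suppose $\epsilon\le2$. The entropy power inequality and Lemma 5 give

$$N(F)+t\le(p+t)e^{-2\delta+2I(S_0;F_t)}\le(p+\|B\|^2+t)e^x,\qquad x=2\ell+\epsilon(\ell+v).$$

By (11),

$$p+\|B\|^2\ge e^{-\epsilon(\ell+v)}-tx\ge1-\ell-\tfrac32\epsilon(\ell+v).$$

Insert this and $\|F\|^2>1+2\ell$ into (15). Since $1/2\le\mu\le1$,

$$1>1+\ell/2+cv-\epsilon(\ell+v).$$

This is impossible once $\epsilon\le\min\{1/2,c\}$. All the restrictions on $w$ depend only on $\tau$, which defines $w_0(\tau)$ and completes the proof. ∎

## Appendix B: Proof of Lemma 5

### A. The Linear Part Is Nearly a Rotation

Let $s_1,\dots,s_n$ be the singular values of $A$, and let $\Theta=\Theta(S_0)$ be a measurable choice of its orthogonal polar factor. The covariance of $F_t$ given $S_0$ is $AA^{\mathsf T}+tI+K$, where $K\succeq0$ and $\mathbb E\operatorname{tr}K=nv$.

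Put $x_i=(s_i^2+t)/(p+t)$, so that $\mathbb E\sum_ix_i\le n$. The Gaussian entropy bound, concavity of $\ln\det$, and the inequality $\ln x\le x-1-(\sqrt x-1)^2$ give

$$-2\delta-\frac vt\le\frac1n\mathbb E\sum_i\ln x_i\le-\frac1n\mathbb E\sum_i(\sqrt{x_i}-1)^2.$$

Since $1/2\le p\le1$, we have $|s_i-\sqrt p|\le C|\sqrt{x_i}-1|$. Thus $\|A-\sqrt p\,\Theta\|^2\le C\Delta$, and

$$F=m(S_0)+\sqrt p\,\Theta L+E,\qquad \|E\|^2\le C\Delta.\tag{16}$$

### B. The Rotation Can Be Estimated from $(F,T)$

Let $\tilde S_0$ be a conditionally independent copy of $S_0$ given $(F,T)$. Put

$$\tilde\Theta=\Theta(\tilde S_0),\qquad H=\tfrac14(\Theta-\tilde\Theta)^{\mathsf T}(\Theta-\tilde\Theta)\preceq I.$$

We have $I(S_0;\tilde S_0|T)\le\ell$. So the law of $(S_0,\tilde S_0,T)$ has relative entropy at most $\ell$ from the Gaussian law in which the two copies are independent given $T$.

Under that Gaussian law, $\alpha\cdot T$ has conditional covariance $\nu I$ given both copies, with $1/2\le\nu\le1$. Indeed, one copy leaves covariance $I$, and a second copy at most doubles the precision matrix of $T$. Let $\nu J$ be the conditional covariance of $\alpha\cdot T$ given both copies under the true law. The chain rule, data processing and the Gaussian entropy bound give

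$$\mathbb E[\operatorname{tr}J-n-\ln\det J]\le2n\ell.\tag{17}$$

Now substitute $L=\alpha\cdot T-(\alpha\cdot\eta)S_0$ in (16). The same representation of $F$ holds with $\tilde S_0$, with an error $\tilde E$ of the same norm. Subtracting the two shows that $\sqrt p(\Theta-\tilde\Theta)(\alpha\cdot T)$ differs from a function of $(S_0,\tilde S_0)$ by $\tilde E-E$. Taking conditional variances,

$$\mathbb E\operatorname{tr}(HJ)\le Cn\Delta.\tag{18}$$

Since $0\preceq H\preceq I$ and $\ln\det((I+H)J)\le\operatorname{tr}((I+H)J)-n$,

$$\tfrac12\operatorname{tr}H\le\ln\det(I+H)\le[\operatorname{tr}J-n-\ln\det J]+\operatorname{tr}(HJ).$$

With (17) and (18), this yields

$$\operatorname{mmse}(\Theta|F,T)=\tfrac12\|\Theta-\tilde\Theta\|^2\le C\Delta.\tag{19}$$

### C. A Low-Rate Description of the Rotation and Offset

Let $\Gamma_1=\Theta+Z_1$, where $Z_1$ is $n\times n$. By Lemma 4 and (19), $I(S_0;F\Gamma_1|T)\le C\Delta$. Then (10) gives $I(S_0;\Gamma_1)\le C\Delta$, and Lemma 4 gives $\operatorname{mmse}(\Theta|\Gamma_1)\le C\Delta$.

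Let $\hat\Theta$ be an orthogonal matrix nearest to $\mathbb E[\Theta|\Gamma_1]$. Then $\|\Theta-\hat\Theta\|^2\le4\operatorname{mmse}(\Theta|\Gamma_1)$. Since $L$ is independent of $(S_0,\Gamma_1)$, (16) implies

$$\|\hat\Theta^{\mathsf T}\bar F-\sqrt pL\|^2\le C\Delta.$$

Define the numbers $a_k=\langle\hat\Theta,A_k\rangle$ and $b=a\cdot\eta=\langle\hat\Theta,B\rangle$. Because $\langle\hat\Theta^{\mathsf T}\bar F,U_k\rangle=(Ra)_k$, the vector $a\cdot U$ is the orthogonal projection of $\hat\Theta^{\mathsf T}\bar F$ on the span of $U_1,U_2$. This span contains $L$, so the residual $e_1=\hat\Theta^{\mathsf T}\bar F-a\cdot U$ satisfies

$$\|e_1\|^2\le C\Delta,\qquad a^{\mathsf T}Ra=p-\|e_1\|^2,\qquad b^2\le\min\{\|B\|^2,2w\}.\tag{20}$$

Let $f=\hat\Theta^{\mathsf T}m-bS_0$, which is a function of $(S_0,\Gamma_1)$. Then $\hat\Theta^{\mathsf T}F=a\cdot T+f+e_1$, so $\operatorname{mmse}(f|F,T,\Gamma_1)\le C\Delta$. Put $\Gamma=(\Gamma_1,f+Z_2)$. Applying Lemma 4, then (10), then Lemma 4 again,

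$$I(S_0;F\Gamma|T)\le C\Delta,\qquad I(S_0;\Gamma)\le C\Delta,\qquad \operatorname{mmse}(f|\Gamma)\le C\Delta.\tag{21}$$

Define

$$e=\hat\Theta^{\mathsf T}F-\mathbb E[f|\Gamma]-a\cdot T=e_1+f-\mathbb E[f|\Gamma].$$

We claim that

$$\|e\|^2\le C\Delta,\qquad \langle e,U_k\rangle=0,\qquad |\langle e,S_0\rangle|\le C\Delta.\tag{22}$$

The first statement follows from (20) and (21). The second holds because $e_1$ is orthogonal to $U_k$, and $U$ is independent of $(S_0,\Gamma)$.

For the third, let $\Xi=S_0-\mathbb E[S_0|T]$. It is Gaussian and independent of $T$, and it equals $(1-w)S_0$ plus a combination of $U_1,U_2$. The Gaussian rate-distortion bound gives

$$\|\mathbb E[\Xi|F,\Gamma,T]\|^2\le(1-w)\left(1-e^{-2I(S_0;F\Gamma|T)}\right)\le C\Delta.$$

Since $e$ is a function of $(F,\Gamma,T)$,

$$(1-w)|\langle e,S_0\rangle|=|\langle e,\Xi\rangle|\le\|e\|\,\|\mathbb E[\Xi|F,\Gamma,T]\|\le C\Delta.$$

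### D. Comparison with a Gaussian Observation

For $\Omega=F_t$ and for $\Omega=(F_t,\Gamma)$, the chain rule gives

$$I(S_0;\Omega)-I(S_0;\Omega|T)=I(T;\Omega)-I(T;\Omega|S_0)=I(S_0;T)-I(S_0;T|\Omega).$$

Adjoining $\Gamma$ cannot decrease the middle expression, because $\Gamma\to S_0\to(T,F_t)$. Put

$$\hat Y=\hat\Theta^{\mathsf T}F_t-\mathbb E[f|\Gamma]=a\cdot T+e+\sqrt t\,\hat Z,$$

where $\hat Z=\hat\Theta^{\mathsf T}Z_0$ is standard and independent of $(S_0,T,F,\Gamma)$. The pairs $(\hat Y,\Gamma)$ and $(F_t,\Gamma)$ determine each other. Therefore

$$I(S_0;F_t)\le\ell+I(S_0;T)-I(S_0;T|\hat Y,\Gamma).\tag{23}$$

Let $\mathbb P$ be the true law of $(S_0,T,\hat Y,\Gamma)$. Let $\mathbb Q$ be the law in which $\hat Y=a\cdot T+\sqrt t\,\hat Z$, and $\Gamma$ keeps its marginal but is independent of the other variables. By convexity of relative entropy, (21) and (22),

$$\mathsf D(\mathbb P\|\mathbb Q)\le I(S_0;\Gamma)+\frac{\|e\|^2}{2t}\le C\Delta.\tag{24}$$

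Under $\mathbb Q$, the posterior of $(S_0,T)$ given $(\hat Y,\Gamma)$ is Gaussian, with mutual information

$$I_*=I(S_0;T)-\frac12\ln\left(1+\frac{b^2}{a^{\mathsf T}Ra+t}\right).\tag{25}$$

Its canonical correlation $\varrho$ satisfies $I_*=-\frac12\ln(1-\varrho^2)$, so $\varrho\le\sqrt w$. Let $\iota$ be the information density between $S_0$ and $T$ under this posterior, divided by $n$. Then

$$I(S_0;T|\hat Y,\Gamma)=\mathbb E_{\mathbb P}\iota+\mathsf D_{S_0T}-\mathsf D_{S_0}-\mathsf D_T.$$

Here each $\mathsf D$ term is the conditional relative entropy of $\mathbb P$ from $\mathbb Q$ for the indicated variables, given $(\hat Y,\Gamma)$. Lemma 3 with $q_1=q_2=1+\varrho$, together with (24), gives

$$\mathsf D_{S_0T}-\mathsf D_{S_0}-\mathsf D_T\ge-\varrho\,\mathsf D_{S_0T}\ge-C\sqrt w\,\Delta.$$

Let $\xi,\zeta$ be the centered and standardized canonical variables of the Gaussian posterior. Then

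$$\mathbb E_{\mathbb P}\iota=I_*+\frac{2\varrho\langle\xi,\zeta\rangle-\varrho^2(\|\xi\|^2+\|\zeta\|^2)}{2(1-\varrho^2)},$$

with moments taken under $\mathbb P$. With moments taken under $\mathbb Q$, the fraction vanishes.

Both $\xi$ and $\zeta$ are fixed scalar combinations of $(S_0,U_1,U_2,\hat Y)$. Their coefficients are bounded by $C$, since the per-letter covariance of these four variables under $\mathbb Q$ is at least $cI$. By (22), the Gram matrices of the four variables under $\mathbb P$ and $\mathbb Q$ differ entrywise by at most $C\Delta$. The fraction is therefore at least $-C\sqrt w\,\Delta$, and

$$I(S_0;T|\hat Y,\Gamma)\ge I_*-C\sqrt w\,\Delta.\tag{26}$$

Finally, (20) gives

$$\frac{b^2}{a^{\mathsf T}Ra+t}\le\frac{\|B\|^2}{p+t}+Cw\Delta.$$

Combining this with (23), (25) and (26) proves the lemma. ∎
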